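# Partial $q^\pi$-Realizability at Horizon Three: Hardness from Learning with Errors and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi and Tan showed that reinforcement learning is computationally hard when linear action values are guaranteed only for a greedy or softmax policy set. Their instances have horizon $\Theta(d^{1/3})$, where $d$ is the feature dimension. We show that, under the Learning with Errors (LWE) assumption, horizon three already rules out a polynomial-time learner for either set. Our transitions are stochastic. The learner has a generative model, but the policy it returns must act without one. Horizon two is solvable in polynomial time, and so is horizon three under $q^*$-realizability or all-policy realizability.

We also nearly determine the running time at horizon three. For $\kappa$ actions and accuracy $\epsilon\le 0.05$, put $B=\log d\cdot\log\kappa/\sqrt\epsilon$. When $\log d$ and $\log\kappa$ are at least $\log^5 B$, time $2^{O(B)}$ suffices, and time $2^{\Omega(B/\log^4B)}$ is necessary if LWE is exponentially hard. Under that stronger assumption, superpolynomial hardness persists with two actions and vanishing $\epsilon$. When greedy policies and values share one feature map, the first hard horizon under LWE is four.

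## 1 Introduction

Linear value approximation aims to make the cost of reinforcement learning (RL) depend on the number of features rather than the number of states. Whether it succeeds depends on which value functions are linear. If every policy has linear action values, a simulator allows planning in polynomial time [YHA+22]. If only the optimal action values are linear, there are exponential statistical and computational lower bounds [WAS21, KLL+23].

Karimi and Tan [KT25] proposed *partial $q^\pi$-realizability* as a model between these two. The policies in a set $\Pi$ have linear action values, and the learner competes with the best of them. They proved hardness for greedy and softmax sets by encoding a formula in a binary tree with one stage per variable. Enumeration solves such an instance in about $2^H$ steps, so its difficulty comes entirely from the horizon $H$.

**Motivating Questions.** At constant horizon, both classical assumptions admit polynomial-time learners. This suggests two questions.

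> *Q1: How short can the horizon be while partial $q^\pi$-realizability remains hard?*
>
> *Q2: At that horizon, what is the strongest lower bound that can hold?*

**Main Contributions.** We answer Q1 under LWE, and we answer Q2 up to polylogarithmic factors in the exponent under exponential LWE. Throughout, the returned policy must act without a simulator. In the table, $d$ and $d'$ are the dimensions of the value features $\phi$ and the policy features $\phi'$.

| Setting | Running time | Assumption |
|---|---|---|
| $H\le2$, or $H=3$ with linear $q^*$ | polynomial | none |
| $H=3$, greedy or softmax set | not $\mathrm{poly}(d,d',\kappa,1/\epsilon)$ | polynomial LWE |
| $H=3$, any policy set | $d^{O(\log(\kappa/\epsilon)/\sqrt\epsilon)}$ | none |
| $H=3$, either set, $\epsilon=0.05$, $d=d'=\kappa$ | $d^{\Omega(\log d/(\log\log d)^4)}$ | exponential LWE |
| $H=3$, either set, two actions | not $\mathrm{poly}(d,d',1/\epsilon)$ | exponential LWE |
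| $H=4$, greedy set, $\phi=\phi'$ | not $\mathrm{poly}(d,\kappa,1/\epsilon)$ | polynomial LWE |

At horizon three, partial realizability is therefore harder under LWE than both of the models it was meant to connect. The results also show how far the theorems of [KT25] can be moved toward short horizons. Hardness at horizon three can keep their two actions or their accuracy $0.05$. It cannot keep both, because our algorithm then runs in polynomial time.

Our lower bounds use cryptographic assumptions, whereas those of [KT25] use worst-case ones. We also need stochastic transitions, since a deterministic instance of horizon three has only $\kappa^3$ paths. Appendix A discusses earlier work and the techniques we borrow.

## 2 Preliminaries

**Markov Decision Process.** An MDP has finite, disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ and an ordered set $\mathcal A$ of $\kappa\ge2$ actions. One action is taken in each layer. Rewards are nonnegative and sum to at most $1$ along every path. We write $v^\pi,q^\pi$ for the value functions of a policy $\pi$, and $v^*,q^*$ for the optimal ones. A *generative model* returns a sampled reward and next state for any queried pair $(s,a)$. Logarithms are to base two.

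**Policy Sets.** Let $\phi':\mathcal S\times\mathcal A\to\mathbb R^{d'}$. A vector $\theta'\in\mathbb R^{d'}$ gives action $a$ the score $\langle\phi'(s,a),\theta'\rangle$. Its *greedy* policy takes the first action of highest score. Its *softmax* policy samples an action with probability proportional to the exponential of the score. As $\theta'$ varies, these policies form the sets $\Pi^g$ and $\Pi^{sm}$.

**Learning with Errors.** Let $p$ be the least prime that is at least $n^2$, so $p\le2n^2$. Let $\chi$ be the discrete Gaussian of width $n$, truncated to $[-p/10,p/10]$. The truncation changes it by $2^{-\Omega(n^2)}$ in total variation. For a uniform key $\sigma\in\mathbb Z_p^n$, an LWE sample is $(u,\langle u,\sigma\rangle+e)$, with $u\in\mathbb Z_p^n$ uniform and $e\sim\chi$. A circuit *breaks LWE* if it distinguishes a list of such samples from a list of uniform pairs with advantage at least $1/3$.

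**Definition 2.1 (LWE assumptions).** *Polynomial LWE* states that, for every $C$ and all large $n$, no circuit of size $n^C$ breaks LWE. *Exponential LWE* states that, for some $c_0>0$ and all large $n$, no circuit of size $2^{c_0n}$ does.

The first is the standard assumption of [Reg09]. The second is consistent with the best known attacks.

We encrypt a bit $y$ as
$$\mathrm{Enc}_\sigma(y)=(u,b,z),\qquad b=\langle u,\sigma\rangle+e+y\lfloor p/2\rfloor \bmod p .$$
Here $z$ is an independent uniform element of $\{0,\dots,np-1\}$, used only in Appendix C. Let $\mathcal C$ be the set of all triples $(u,b,z)$. Put $\mathrm{rd}(t)=0$ if the integer $t$ is within $p/4$ of a multiple of $p$, and $\mathrm{rd}(t)=1$ otherwise. For $p>10$, every encryption of $y$ satisfies
$$\mathrm{rd}\big(b-\langle u,\sigma\rangle+j\big)=y\qquad\text{for all integers } |j|\le p/10. \tag{1}$$

**Uniform Convergence.** For a class of sets of VC dimension $V$, a sample of size $O((V+\log(1/\beta))/\nu^2)$ estimates all their probabilities within $\nu$, with probability $1-\beta$. Unions of at most $r$ halfspaces in $\mathbb R^M$ have VC dimension $O(Mr\log 2r)$ [BEHW89]. Taking complements or intersecting with a fixed set does not increase VC dimension.

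## 3 Problem Statement and Main Results

### 3.1 Problem Statement and Definitions

**Definition 3.1 (Partial $q^\pi$-realizability [KT25]).** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $d\ge2$, and let $\Pi$ be nonempty. The MDP is *partially $q^\pi$-realizable under $\Pi$* if, for every $\pi\in\Pi$ and every stage $h$, some $\theta_h^\pi\in\mathbb R^d$ satisfies $q^\pi=\langle\phi,\theta^\pi_h\rangle$ on $\mathcal S_h\times\mathcal A$.

> **Complexity Problem** $\mathrm{RL}_H(\Pi)$
>
> *Input:* A generative model for an MDP of horizon $H$ that is partially $q^\pi$-realizable under $\Pi$, oracles for its features, and $\epsilon\in(0,1/2]$.
>
> *Goal:* With probability at least $9/10$, output a policy $\hat\pi$ with $v^{\hat\pi}(s_1)\ge\sup_{\pi\in\Pi}v^\pi(s_1)-\epsilon$.

The output is an arbitrary randomized program from states to actions, and it need not lie in $\Pi$. It may query the feature oracles but not the generative model. Without this convention, sparse sampling [KMN02] at decision time would solve every constant-horizon MDP with no features at all.

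A learner runs in time $T$ if training and each evaluation of $\hat\pi$ take at most $T$ steps. Features and rewards are rational. Upper bounds omit a polynomial factor in the bit length of the states and numbers returned by the oracles. In our hard instances these lengths are polynomial in $n$.

### 3.2 Main Results: The Complexity of Horizon Three

We first record the easy cases, which follow from standard arguments (Appendix B).

**Proposition 3.1 (Easy cases).** If $H\le3$ and $q^*$ is linear in $\phi$ at every stage $h\ge2$, then time $\mathrm{poly}(d,\kappa,1/\epsilon)$ suffices. This covers $\mathrm{RL}_2(\Pi)$ for every $\Pi$, and horizon three under $q^*$-realizability or all-policy realizability.

**Theorem 3.1 (Hardness at horizon three).** Let $\Pi\in\{\Pi^g,\Pi^{sm}\}$. Under polynomial LWE, no learner solves $\mathrm{RL}_3(\Pi)$ in time $\mathrm{poly}(d,d',\kappa,1/\epsilon)$. Under exponential LWE, time $2^{\Omega(1/\sqrt\epsilon)}$ is necessary on a family with $\epsilon\to0$ and $d,d',\kappa\le\mathrm{poly}(1/\epsilon)$. Both claims hold even if some policy in $\Pi^g$ has value $1$ at $s_1$.

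A policy set that contains a policy optimal at every state has linear $q^*$, so Proposition 3.1 applies to it. The last sentence of Theorem 3.1 shows that optimality from the initial state is not enough.

**Theorem 3.2 (Upper bound).** There is a learner that solves $\mathrm{RL}_3(\Pi)$ for every $\Pi$ in time $d^{O(\log(\kappa/\epsilon)/\sqrt\epsilon)}$. It uses neither $\Pi$ nor $\phi'$, and it needs no norm bounds.

**Theorem 3.3 (Nearly matching lower bound).** Assume exponential LWE, and let $\Pi\in\{\Pi^g,\Pi^{sm}\}$. Let $\epsilon\le0.05$, $d'=d$, and
$$B=\frac{\log d\cdot\log\kappa}{\sqrt\epsilon}.$$
If $B$ is sufficiently large and $\min\{\log d,\log\kappa\}\ge\log^5B$, then $\mathrm{RL}_3(\Pi)$ requires time $2^{\Omega(B/\log^4B)}$.

In this range $\log(1/\epsilon)\le2\log B\le\log\kappa$, so Theorem 3.2 gives time $2^{O(B)}$. The two bounds nearly agree in dimension, number of actions and accuracy simultaneously.

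**Theorem 3.4 (Two actions).** Assume exponential LWE, and let $\Pi\in\{\Pi^g,\Pi^{sm}\}$. Then $\mathrm{RL}_3(\Pi)$ requires time $2^{\Omega(n)}$ on a family with $\kappa=2$, $d,1/\epsilon\le\mathrm{poly}(n)$ and $d'\le2^{O(\sqrt n\log^{3/2}n)}$. In particular, time $\mathrm{poly}(d,d',1/\epsilon)$ does not suffice.

The case $\phi=\phi'$ is left open in [KT25]. For greedy policies, our construction locates its first hard horizon.

**Theorem 3.5 (Unified features).** Let $\phi=\phi'$. For $H\le3$, $\mathrm{RL}_H(\Pi^g)$ is solvable in time $\mathrm{poly}(d,\kappa,1/\epsilon)$. The lower bounds of Theorems 3.1 and 3.3 hold for $\mathrm{RL}_4(\Pi^g)$, under their respective assumptions.

Theorems 3.2, 3.4 and 3.5 are proved in Appendices B, C and D.

## 4 Proof of Theorems 3.1 and 3.3

### 4.1 An Overview of the Proof

The first transition presents a ciphertext. A good second action requires knowing its plaintext, and the best policy in $\Pi$ obtains the plaintext from a secret key stored in its parameter.

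The difficulty is that this policy's action values must be linear. If the learner could measure them, regression would reveal the good actions. Moreover, the learner can always play the last stage optimally.

We therefore use two kinds of last-stage states, which a second key makes indistinguishable. On a *real lock*, the best policy in $\Pi$ earns the reward. On a *fake lock*, every policy in $\Pi$ earns exactly $1/2$ on average, although an unrestricted policy can do better. Real locks occur with a probability that is linear in the features. Fake locks are added in a nonlinear amount that hides this probability and does not affect realizability.

**Step-1** builds the MDP from two abstract components. **Step-2** turns a learner into an attack on LWE. **Step-3** constructs the components.

### 4.2 Step-1: Construction of the MDP

**Definition 4.1 (Gate).** A *gate* of dimension $D$ with levels $\lambda_0<\lambda_1$ consists of maps $\psi(c,a)\in\mathbb Q^D$, $w(\sigma)\in\mathbb Q^D$ and $\lambda(c,y,a)\in[0,1]$. Write $f_\sigma(c,a)=\langle\psi(c,a),w(\sigma)\rangle$. For every key $\sigma$ we require:

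- **(G1)** $0\le f_\sigma(c,a)\le\lambda(c,y,a)$ whenever $c$ encrypts $y$ under $\sigma$.
- **(G2)** $\frac12\lambda(c,0,a)+\frac12\lambda(c,1,a)\le\lambda_0$ for all $c\in\mathcal C$ and $a\in\mathcal A$.
- **(G3)** $\mathbb E\max_af_\sigma(c,a)\ge\lambda_1$ for uniform $y$ and $c\sim\mathrm{Enc}_\sigma(y)$.

**Definition 4.2 (Lock).** A *lock* of dimension $D'$ and error $\eta$ consists of maps $\psi'(c,a)\in\mathbb Q^{D'}$, $w'(\sigma)\in\mathbb R^{D'}$ and $g(c,a)\in\{0,1\}$. For every $\sigma$, with probability at least $1-\eta$ over uniform $y$ and $c\sim\mathrm{Enc}_\sigma(y)$, every maximizer $a$ of $\langle\psi'(c,a),w'(\sigma)\rangle$ must satisfy $g(c,a)=y$.

Put $\Delta=\lambda_1-\lambda_0$. A gate and a lock are *admissible* if $\Delta\ge n^{-6}$, $\eta\le\Delta/40$, and $\psi,w,\lambda,\psi',g$ are computable in time $\mathrm{poly}(n,\kappa,D,D')$.

**States and Transitions.** Draw independent uniform keys $\sigma,\sigma'$. The second layer is the set of *names* $\{0,1\}^{2n}$. Independently for each name $x$, draw a uniform bit $y_x$ and a ciphertext $c_x\sim\mathrm{Enc}_\sigma(y_x)$. These draws are fixed parts of the instance. Every action at $s_1$ leads to a uniform name.

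The third layer is $\mathcal C\times\{0,1,\bot\}$. Let $y,y'$ be independent uniform bits and let $c\sim\mathrm{Enc}_{\sigma'}(y)$. Write $\mathsf{Real}$, $\mathsf{Fake}$ and $\mathsf{Idle}$ for the laws of $(c,y)$, $(c,y')$ and $(c,\bot)$, respectively. From $(x,a)$, the next state has law
$$f\cdot\mathsf{Real}+(\lambda-f)\cdot\mathsf{Fake}+(1-\lambda)\cdot\mathsf{Idle}, \tag{2}$$
where $f=f_\sigma(c_x,a)$ and $\lambda=\lambda(c_x,y_x,a)$. By (G1), this is a probability distribution.

**Rewards.** Only the third stage pays. For $y\in\{0,1\}$,
$$r((c,y),a)=\mathbf 1\{g(c,a)=y\},\qquad r((c,\bot),a)=\tfrac12 .$$

**Features.** We take $d=D+1$ and $d'=D+D'$.

| State $s$ | $\phi(s,a)$ | $\phi'(s,a)$ |
|---|---|---|
| $s_1$ | $(1,0)$ | $(0,0)$ |
| name $x$ | $(1,\psi(c_x,a))$ | $(\psi(c_x,a),0)$ |
| $(c,y)$ or $(c,\bot)$ | $(r(s,a),0)$ | $(0,\psi'(c,a))$ |

**Proposition 4.1.** Let $\bar f$ be the average of $\max_af_\sigma(c_x,a)$ over all names. For every outcome of the draws and each $\Pi\in\{\Pi^g,\Pi^{sm}\}$:

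1. The MDP is partially $q^\pi$-realizable under $\Pi$.
2. $\sup_{\pi\in\Pi}v^\pi(s_1)\ge\frac12+\frac12\bar f-\eta$.
3. Every policy $\pi$, in $\Pi$ or not, has $v^\pi(s_1)\le\frac12+\frac12\mathbb E\,\lambda(c_x,y_x,a)$, where $x$ is uniform and $a\sim\pi(x)$.

*Proof.* (1) At stage one, $q^\pi$ is constant. At stage three, it is the first coordinate of $\phi$. For $\pi\in\Pi$, the law of the third action depends only on $c$. Under $\mathsf{Fake}$, the displayed bit is uniform and independent of $c$. Hence $\pi$ has average value $1/2$ under both $\mathsf{Fake}$ and $\mathsf{Idle}$. If $\alpha_\pi$ is its average value under $\mathsf{Real}$, then (2) gives
$$q^\pi(x,a)=\tfrac12+(\alpha_\pi-\tfrac12)f_\sigma(c_x,a)=\big\langle\phi(x,a),\ \big(\tfrac12,(\alpha_\pi-\tfrac12)w(\sigma)\big)\big\rangle. \tag{3}$$

(2) Take $\theta'=(w(\sigma),w'(\sigma'))$. Its greedy policy maximizes $f_\sigma$ at stage two and has $\alpha_\pi\ge1-\eta$. By (3), its value is at least $\frac12+(\frac12-\eta)\bar f$, and $\bar f\le1$. As $t\to\infty$, the softmax policy of $t\theta'$ converges to the uniform choice among maximizers. That limit satisfies the same bound.

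(3) Idle states have value $1/2$, and all other states have value at most $1$. So (2) gives $q^\pi(x,a)\le\lambda+(1-\lambda)/2$. ∎

### 4.3 Step-2: From a Learner to an Attack on LWE

**Proposition 4.2.** Fix an admissible gate and lock, let $n$ be large, and let $\epsilon\le\Delta/5$. Suppose that a learner for $\Pi^g$ or $\Pi^{sm}$ solves all the instances above in time $T\le2^n$. Then a circuit of size $(Tn\kappa DD')^{O(1)}$ breaks LWE.

*Proof.* Put $K=\lceil100/\Delta^2\rceil$ and consider the following experiment.

1. Run the learner on a random instance, drawing each pair $(c_x,y_x)$ when it is first needed.
2. Draw independent uniform names $x_1,\dots,x_K$. Run the returned policy on each to obtain actions $a_1,\dots,a_K$.
3. Accept if $\frac1K\sum_i\lambda(c_{x_i},y_{x_i},a_i)\ge\lambda_0+\Delta/4$.

Each run is cut off after $T$ steps, with a default output if needed. We compare three versions of this experiment.

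*Experiment 0 uses the true instance.* By (G3) and Hoeffding's inequality over the $2^{2n}$ names, $\bar f\ge\lambda_1-\Delta/20$ with probability $1-o(1)$. If this holds and the learner succeeds, parts 2 and 3 of Proposition 4.1 give
$$\mathbb E\,\lambda(c_x,y_x,\hat\pi(x))\ \ge\ \bar f-2\eta-2\epsilon\ \ge\ \lambda_0+\Delta/2 .$$
The test then rejects with probability at most $e^{-K\Delta^2/8}<0.01$. So Experiment 0 accepts with probability at least $0.85$.

*Experiment 1 replaces every encryption under $\sigma'$ by a fresh uniform element of $\mathcal C$.* Given a challenge pair $(u,b_0)$ and a bit $y$, form $(u,b_0+y\lfloor p/2\rfloor,z)$ with $z$ uniform. This is an encryption of $y$ if the pair is an LWE sample. It is uniform and independent of $y$ if the pair is uniform.

The key $\sigma'$ is used only to produce encryptions, since third-stage rewards and features involve no key. Thus a distinguisher that chooses $\sigma$ itself runs Experiment 0 on LWE samples and Experiment 1 on uniform pairs.

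*Experiment 2 also replaces every $c_x$ by an independent uniform element of $\mathcal C$.* In Experiment 1, $\mathsf{Real}$ and $\mathsf{Fake}$ coincide, so $f$ cancels from (2). The whole experiment can therefore be run from the pairs $(c_x,y_x)$, without knowing $\sigma$. A second distinguisher forms the $c_x$ from its challenge pairs. It runs Experiment 1 on LWE samples and Experiment 2 on uniform pairs.

In Experiment 2, the bit $y_x$ is read only by a generative-model query at $x$ or by the final test. We may postpone drawing it until then. Except with probability $K(T+K)2^{-2n}=o(1)$, the test names are distinct and the generative model was never queried at them. In that case their bits are drawn after all the actions $a_i$ are fixed. By (G2), the terms in the test are then conditionally independent with means at most $\lambda_0$. Hoeffding's inequality bounds the acceptance probability by $0.01+o(1)\le0.05$.

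One of the two distinguishers thus has advantage at least $0.4$. Each simulates $O(KT)$ steps and oracle calls with polynomial overhead. Sampling with $\mathrm{poly}(n)$ bits of precision changes the advantage by $o(1)$. ∎

### 4.4 Step-3: Gates and Locks from Verifiers

We view an action as a short proof of what the plaintext is, and $f_\sigma$ as the probability that the proof is accepted.

**Definition 4.3 (Verifier).** A *verifier* of dimension $D$ and gap $\gamma$ consists of maps $\psi,w,g$, computable in time $\mathrm{poly}(n,\kappa,D)$. Whenever $c$ encrypts $y$ under $\sigma$, the function $f_\sigma(c,a)=\langle\psi(c,a),w(\sigma)\rangle$ must satisfy:

- **(V1)** $f_\sigma(c,a)\in[0,1]$ for all $a$, and $f_\sigma(c,a)=1$ for some $a$.
- **(V2)** $f_\sigma(c,a)\le1-\gamma$ if $g(c,a)\ne y$.

A verifier gives a gate with
$$\lambda(c,y,a)=1-\gamma\,\mathbf 1\{g(c,a)\ne y\},\qquad\lambda_0=1-\gamma/2,\qquad\lambda_1=1 .$$
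It also gives a lock of error $0$, with $\psi'=\psi$ and $w'=w$. If $\gamma\ge2n^{-6}$, Proposition 4.2 therefore applies to every $\epsilon\le\gamma/10$. The greedy policy in the proof of Proposition 4.1(2) then has value $1$.

#### 4.4.1 A Quadratic Verifier

Write $[v]_p\in\{0,\dots,p-1\}$ for the residue of $v$, and put
$$t=\sum_{i=1}^n[u_i\sigma_i]_p\in\{0,\dots,np-1\}. \tag{4}$$
The actions are $a\in\{0,\dots,np-1\}$. Define
$$f_\sigma(c,a)=1-\frac{(a-t)^2}{(np)^2},\qquad g(c,a)=\mathrm{rd}(b-a).$$
Condition (V1) holds, with $a=t$ attaining the value $1$. Since $t\equiv\langle u,\sigma\rangle\pmod p$, equation (1) shows that $g(c,a)\ne y$ forces $|a-t|>p/10$. So (V2) holds with $\gamma=1/(100n^2)$.

Finally, let $\xi_{i,v}=\mathbf 1\{\sigma_i=v\}$. Then $t=\sum_{i,v}[u_iv]_p\,\xi_{i,v}$. Hence $f_\sigma(c,a)$ is linear in $w(\sigma)=(1,\xi)^{\otimes2}$, with coefficients computable from $(c,a)$. The dimension is $D=(np+1)^2$.

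*Proof of Theorem 3.1.* Use this verifier with $\epsilon=1/(1000n^2)$. All of $d,d',\kappa,1/\epsilon$ are polynomial in $n$. By Proposition 4.2, a learner with time $T\le2^n$ yields a circuit of size $(Tn)^{O(1)}$ that breaks LWE. Polynomial LWE forces $T$ to be superpolynomial. Exponential LWE forces $T\ge2^{\Omega(n)}=2^{\Omega(1/\sqrt\epsilon)}$. ∎

#### 4.4.2 A Verifier That Trades Dimension, Actions and Accuracy

The next verifier combines the quadratic test with the Aaronson–Wigderson protocol for inner products [AW09]. It arranges the key in a three-dimensional array. One side length determines $\log d$, another $\log\kappa$, and the third $1/\sqrt\epsilon$.

**Lemma 4.1.** Let $n=k\ell m$ be large, with $k,\ell,m$ positive integers, and let $L=\lceil\log p\rceil$. There is a verifier with gap $1/(2k^2)$, at most $2^{4mL^2}$ actions, and dimension $D$ satisfying $2D+2\le2^{5\ell L^2}$.

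*Proof.* **Encoding.** Split each of $u$ and $\sigma$ into rows of length $m$, indexed by $(j,i)\in[k]\times[\ell]$. Let $U_{j,i},S_{j,i}\in\mathbb F_p[X]$ be the polynomials of degree less than $m$ whose values at $1,\dots,m$ are these rows. Put
$$W_j=\sum_{i=1}^\ell U_{j,i}S_{j,i},\qquad W=\sum_{j=1}^kW_j .$$
Then $\deg W\le2m-2$ and $\langle u,\sigma\rangle=\sum_{\rho=1}^mW(\rho)$.

The points $\rho\in[4m]$ are distinct in $\mathbb F_p$. For each such $\rho$ and each $0\le l<L$, define
$$t_{\rho,l}=\sum_{j=1}^k\mathrm{bit}_l\big([W_j(\rho)]_p\big)\in\{0,\dots,k\}.$$
Thus $\sum_l2^lt_{\rho,l}\equiv W(\rho)\pmod p$.

**Actions.** An action is an array $a\in\{0,\dots,k\}^{4m\times L}$. There are $(k+1)^{4mL}\le2^{4mL^2}$ of them. Call $a$ *well formed* if a polynomial $Z_a$ of degree at most $2m-2$ satisfies $Z_a(\rho)\equiv\sum_l2^la_{\rho,l}$ for all $\rho\in[4m]$. Interpolation decides this and finds the unique $Z_a$.

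For an ill-formed action, set $\psi=0$ and $g=0$. For a well-formed action, set
$$g(c,a)=\mathrm{rd}\Big(b-\sum_{\rho=1}^mZ_a(\rho)\Big),\qquad f_\sigma(c,a)=\frac1{4m}\sum_{\rho=1}^{4m}\ \prod_{l=0}^{L-1}\Big(1-\frac{(a_{\rho,l}-t_{\rho,l})^2}{k^2}\Big).$$

**Conditions (V1) and (V2).** Every factor lies in $[0,1]$, and the array $a=t$ is well formed and has value $1$. This proves (V1).

Ill-formed actions have value $0$. If $a$ is well formed and $g(c,a)\neq y$, then (1) implies $Z_a\ne W$. The two polynomials agree on at most $2m-2$ points. So for at least half of the points $\rho$, some $l$ has $a_{\rho,l}\ne t_{\rho,l}$. The product at each such point is at most $1-1/k^2$. This proves (V2).

**Dimension.** For each $\rho$, let $\xi_\rho$ be the vector with coordinates
$$\xi_{\rho,j,v}=\mathbf 1\{(S_{j,i}(\rho))_{i\in[\ell]}=v\},\qquad j\in[k],\ v\in\mathbb F_p^\ell .$$
It depends only on $\sigma$, and
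$$t_{\rho,l}=\sum_{j,v}\mathrm{bit}_l\Big(\Big[\sum_iU_{j,i}(\rho)v_i\Big]_p\Big)\,\xi_{\rho,j,v}.$$
Since $1-x^2=(1-x)(1+x)$, the product at $\rho$ is a product of $2L$ affine functions of $\xi_\rho$. Their coefficients depend only on $(c,a)$.

Let $w(\sigma)$ concatenate the tensors $(1,\xi_\rho)^{\otimes2L}$. Let $\psi(c,a)$ concatenate the corresponding tensor products of coefficient vectors, divided by $4m$. Both are computable in time $\mathrm{poly}(n,D)$, and
$$D=4m(kp^\ell+1)^{2L}\le2^{L+4\ell L^2}. \qquad ∎$$

*Proof of Theorem 3.3.* Choose
$$k=\big\lfloor(20\epsilon)^{-1/2}\big\rfloor,\qquad \ell=\Big\lfloor\frac{\log d}{72\log^2B}\Big\rfloor,\qquad m=\Big\lfloor\frac{\log\kappa}{72\log^2B}\Big\rfloor,\qquad n=k\ell m .$$
All three factors are positive, $n=\Theta(B/\log^4B)$, and $L\le3\log B$. The verifier of Lemma 4.1 thus has $2D+2\le d$ and at most $\sqrt\kappa$ actions. Its gap satisfies $\gamma/10=1/(20k^2)\ge\epsilon$. Add zero coordinates and ill-formed actions to reach exactly $d=d'$ and $\kappa$.

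The range condition gives $\log d,\log\kappa\le B/\log^5B=o(n)$. By Proposition 4.2, a learner with time $T\le2^n$ yields a circuit of size $T^{O(1)}2^{o(n)}$ that breaks LWE. Hence $T\ge2^{\Omega(n)}$. ∎

## 5 Conclusion and Future Work

Under LWE, partial $q^\pi$-realizability becomes hard at horizon three when the learned policy must act without a simulator. Under exponential LWE, and in the range of Theorem 3.3, the logarithm of the optimal running time lies between $\Omega(B/\log^4B)$ and $O(B)$. The source of the difficulty is that a policy in $\Pi$ supplies only a linear *lower bound* on the optimal values that the learner can measure.

Three questions remain. The first is to remove the factor $\log^4B$. The second is to find the optimal exponent with two actions, where our bounds do not match. The third is to determine how the exponent grows over constant horizons larger than three.

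## Appendix A: Extended Discussion of Related Work

**Linear value functions.** The closest work is [KT25]. Its hardness results, and those of [KLLM22, KLL+23] for linear optimal values, use horizons that grow with the instance. For linear $q^*$ a long horizon is also needed statistically, since least-squares value iteration uses polynomially many queries at fixed $H$ [WAS21]. Under all-policy realizability, efficient algorithms are known with a simulator [YHA+22], and online for deterministic dynamics [KZW26]. We know of no earlier constant-horizon hardness result for partial realizability.

**Cryptographic lower bounds.** Deriving hardness of improper learning from decryption goes back to [KV94]. Klivans and Sherstov [KS09] expressed lattice decryption through quadratic thresholds, and the verifier in Section 4.4.1 is in that spirit. The lock in Appendix C matches a periodic sign pattern on a concentration window, an idea used for halfspaces in [Dan16, DKMR22, Tie23]. Our random names neutralize chosen queries, as signatures do in [AK95]. Cryptographic hardness of exploration in block MDPs is proved in [GMR24].

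**Protocols and polynomials.** The polynomial encoding in Lemma 4.1 comes from [AW09]. Writing a protocol's acceptance probability as an inner product is the distributed PCP method of [ARW17]. Our algorithm adapts the one-sided polynomial linear program of [KT14] and the learning of unions in [KKM12].

The new ingredients are the real and fake locks that preserve exact realizability, the three-parameter verifier, and the paired-action state of Appendix D.

## Appendix B: Proofs of the Upper Bounds

For $H\le3$, sparse sampling [KMN02] estimates any $q^*(s,a)$ within $\delta$, with failure probability $\beta$, in time $\mathrm{poly}(\kappa,1/\delta,\log(1/\beta))$. It averages, over sampled transitions, the reward plus the largest recursively estimated action value at the next state. We use it only during training.

### B.1 Proof of Proposition 3.1

Put $\delta=\epsilon/12$. At $s_1$, choose the action with the largest estimate of $q^*$. This loses at most $2\delta$.

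Treat the later stages in order. At stage $h$, sample states using the decisions already fixed, and pair each with a uniform action. Estimate $q^*$ within $\delta$ on all these pairs. By linear programming, find $\hat\theta$ such that $\langle\phi,\hat\theta\rangle$ is within $\delta$ of every estimate. The true weight $\theta_h^*$ is feasible.

The set $\{|\langle\phi,\hat\theta-\theta^*_h\rangle|>2\delta\}$ is a union of two halfspaces and contains no sampled pair. With $\mathrm{poly}(d,\kappa,1/\delta)$ samples, its probability is at most $\delta/\kappa$, except with probability $0.01$. Acting greedily on $\langle\phi,\hat\theta\rangle$ then gives $\mathbb E[v^*(s_h)-q^*(s_h,a_h)]\le5\delta$. These stagewise losses sum to $v^*(s_1)-v^{\hat\pi}(s_1)$, which is therefore at most $12\delta$.

At the last stage, $q^*=q^\pi$ for every $\pi$. So the hypothesis always holds for $\mathrm{RL}_2(\Pi)$. ∎

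### B.2 Proof of Theorem 3.2

**Lemma B.1 (Competing with a linear lower bound).** Let $H\le3$, let $1/\delta\ge2$ be an integer, and let $\mu$ be a distribution on $\mathcal S_h$ that we can sample. Suppose that an unknown function $F=\langle\phi,\theta\rangle$ satisfies $0\le F\le q^*$ on $\mathcal S_h\times\mathcal A$. In time $d^{O(\log(\kappa/\delta)/\sqrt\delta)}$, we can find a rule $\hat\pi$ that reads only $\phi(s,\cdot)$ and, with probability $0.98$, satisfies
$$\mathbb E_\mu\,q^*(s,\hat\pi(s))\ \ge\ \mathbb E_\mu\max_aF(s,a)-8\delta .$$

*Proof.* Put $\nu=\delta^2/\kappa$. Draw $N$ pairs $(s_i,a_i)$ with $s_i\sim\mu$ and $a_i$ uniform, and write $\phi_i$ for their features. Compute estimates $\hat q_i$ that are all within $\delta$ of $q^*(s_i,a_i)$ with probability $0.99$. We work on this event.

Fix a threshold $\tau\in\{\delta,2\delta,\dots,1\}$. Call example $i$ *low* if $\hat q_i<\tau$, and *high* if $F(s_i,a_i)\ge\tau+2\delta$. The algorithm knows which examples are low. Each of them has $0\le F<\tau+\delta$.

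**A one-sided polynomial.** The Chebyshev polynomial $\mathrm{Ch}_J$ is bounded by $1$ in absolute value on $[0,1]$. For $x\ge0$, it satisfies $\mathrm{Ch}_J(1+x)\ge\frac12(1+\sqrt{2x})^J$. Let $J$ be the least integer with $\frac\nu4(1+\sqrt\delta)^{2J}\ge1$, so that $J=O(\log(\kappa/\delta)/\sqrt\delta)$. Define
$$P^*(\phi)=\nu\cdot\mathrm{Ch}_J\Big(\frac{\langle\phi,\theta\rangle}{\tau+\delta}\Big)^2 .$$
This polynomial is nonnegative everywhere and at most $\nu$ on low examples. On high examples the argument of $\mathrm{Ch}_J$ is at least $1+\delta/2$, so $P^*\ge1$ there.

**Covering.** Start with $G_\tau=\emptyset\subseteq\mathbb R^d$. Solve the following linear program over polynomials $P$ of degree at most $2J$:
$$\text{maximize}\sum_{i:\ \phi_i\notin G_\tau}\min\{P(\phi_i),1\}\qquad\text{subject to } P(\phi_i)\le\nu\text{ for all low } i .$$
It is feasible and its objective is bounded above. If the optimum is at most $2\nu N$, stop. Otherwise add the set $\{P>\nu\}$ to $G_\tau$ and repeat.

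The objective is at most $\nu N$ plus the number of newly covered examples. Each addition therefore covers more than $\nu N$ new examples, and there are at most $1/\nu$ additions.

No low example is ever covered, so no example with $q^*<\tau-\delta$ is covered. Since $P^*$ is feasible, at most $2\nu N$ high examples remain uncovered at the end.

**Generalization.** Each $G_\tau$ is a union of at most $1/\nu$ halfspaces in the monomials of degree at most $2J$. There are at most $(d+1)^{2J}$ such monomials. For $N=\mathrm{poly}((d+1)^J,1/\nu)$, uniform convergence gives, with probability $0.99$ and for all $\tau$ simultaneously,
$$\Pr[\phi\in G_\tau,\ q^*<\tau-\delta]\le\nu,\qquad\Pr[\phi\notin G_\tau,\ F\ge\tau+2\delta]\le3\nu .$$

Let $\hat F(s,a)$ be the largest $\tau$ with $\phi(s,a)\in G_\tau$, or $0$ if there is none. Take a union bound over thresholds and actions. Outside a set of states of $\mu$-mass at most $4\nu\kappa/\delta=4\delta$, every action satisfies
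$$F(s,a)-3\delta\ \le\ \hat F(s,a)\ \le\ q^*(s,a)+\delta .$$
Let $\hat\pi$ maximize $\hat F(s,\cdot)$. Outside that set, $q^*(s,\hat\pi(s))\ge\max_aF(s,a)-4\delta$. The exceptional set costs at most $4\delta$ more. The total time is $\mathrm{poly}((d+1)^J,1/\nu)$. ∎

*Proof of Theorem 3.2.* Put $\delta=1/\lceil19/\epsilon\rceil$. For each first action $a_1$, run Lemma B.1 on the resulting distribution of second states to obtain $\hat\pi_2$. Then run it on the distribution of third states under $(a_1,\hat\pi_2)$ to obtain $\hat\pi_3$. Estimate the values of all $\kappa$ candidate policies within $\delta$ by rollouts, and return the best.

For the analysis, fix $\pi\in\Pi$ within $\delta$ of the supremum, and fix $a_1$ with $q^\pi(s_1,a_1)\ge v^\pi(s_1)$. The lemma applies at both stages with $F=q^\pi$. At stage three, $q^\pi=q^*$. So with probability $0.96$, the candidate for $a_1$ has value at least
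$$r(s_1,a_1)+\mathbb E\,q^*(s_2,\hat\pi_2(s_2))-8\delta\ \ge\ r(s_1,a_1)+\mathbb E\max_aq^\pi(s_2,a)-16\delta\ \ge\ v^\pi(s_1)-16\delta ,$$
where $r$ denotes the mean reward. With probability $0.99$, the final selection loses at most $2\delta$. The total loss is at most $19\delta\le\epsilon$. ∎

## Appendix C: Proof of Theorem 3.4

Let $f^0,g^0$ and $\gamma=1/(100n^2)$ be those of the quadratic verifier, and let $t$ be the sum in (4).

**A two-action gate.** Action 1 submits the random guess $z$ contained in the ciphertext, and action 2 declines:
$$f_\sigma(c,1)=f^0_\sigma(c,z),\qquad\lambda(c,y,1)=1-\gamma\,\mathbf 1\{g^0(c,z)\ne y\},$$
$$f_\sigma(c,2)=\lambda(c,y,2)=1-\gamma/2 .$$
Both values of $f_\sigma$ are linear in $(1,\xi)^{\otimes2}$. Conditions (G1) and (G2) hold with $\lambda_0=1-\gamma/2$. Since $z=t$ with probability $1/(np)$, condition (G3) holds with $\lambda_1=\lambda_0+\Delta$, where
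$$\Delta=\frac{\gamma}{2np}\ge\frac1{400n^5}.$$

**A two-action lock.** Put $\eta=\Delta/40$ and $R=\sqrt{(n/2)\ln(2/\eta)}$. Fix a key. The terms of (4) are independent and lie in $[0,p]$. By Hoeffding's inequality, $|t-\mathbb Et|\le pR$ with probability at least $1-\eta$. Regard $b$ as an integer in $[0,p)$. On this event, $b-t$ lies in an interval $I$ of length $p(2R+1)$ that depends only on the key.

By (1), $\cos(2\pi(b-t)/p)$ is positive when $y=0$ and negative when $y=1$. The function $x\mapsto\cos(2\pi x/p)$ has at most $J=\lceil4R+3\rceil$ zeros in $I$, all simple. So some polynomial $P$ of degree at most $J$ has the same sign as this function throughout $I$.

The quantity $b-t$ is linear in
$$\zeta(c)=\big(1,\ b,\ (\mathbf 1\{u_i=v\})_{i\in[n],\,v\in\mathbb Z_p}\big),$$
with coefficients that depend only on the key. Hence $P(b-t)=\langle\zeta(c)^{\otimes J},w'(\sigma)\rangle$ for some $w'(\sigma)$. Set
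$$\psi'(c,1)=\zeta(c)^{\otimes J},\quad g(c,1)=0,\qquad\psi'(c,2)=-\zeta(c)^{\otimes J},\quad g(c,2)=1 .$$
This is a lock of error $\eta$ and dimension $D'=(np+2)^J=2^{O(\sqrt n\log^{3/2}n)}$.

The gate and lock are admissible for large $n$, and $DD'=2^{o(n)}$. Proposition 4.2 with $\epsilon=\Delta/5$ gives $T\ge2^{\Omega(n)}$ under exponential LWE. ∎

## Appendix D: Proof of Theorem 3.5

**Horizon at most three.** Proposition 3.1 covers $H\le2$. For $H=3$, the mean reward at stage three equals $\langle\phi,\theta_3\rangle$ for some $\theta_3$. The greedy policy with $\theta'=\theta_3$ is optimal at that stage. Its action values at stage two are therefore $q^*$, and they are linear by assumption. Proposition 3.1 applies.

**Construction at horizon four.** Start from a verifier with $\kappa_0$ actions. Keep the states and the first two transitions of Section 4.2. Use one feature map into $\mathbb R\times\mathbb R\times\mathbb R^D\times\mathbb R^D$:
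$$\phi(s_1,a)=(1,0,0,0),\qquad\phi(x,a)=(1,0,\psi(c_x,a),0),$$
$$\phi((c,y),a)=\big(0,\mathbf 1\{g(c,a)=y\},0,\psi(c,a)\big)\qquad\text{for }y\in\{0,1\}.$$

At an idle state $(c,\bot)$, the actions are pairs $(a_0,a_1)$ in lexicographic order. We exclude the pairs for which both $g(c,a_0)=0$ and $g(c,a_1)=1$. The feature of a remaining pair is
$$\tfrac12\phi((c,0),a_0)+\tfrac12\phi((c,1),a_1),$$
whose second coordinate is at most $1/2$. At every state, pad the action list to length $\kappa_0^2$ by appending copies of its first action.

Stage three now pays nothing. It leads to a state $\top$ with probability equal to the second feature coordinate, and otherwise to a state with zero features and rewards. At $\top$, the first action has feature $(1,0,0,0)$ and reward $1$. All other actions have feature $(1,1,0,0)$ and reward $0$.

**Realizability.** Fix a greedy policy $\pi$, and let $\beta$ be the second coordinate of its parameter. At stage four, $q^\pi=\langle\phi,(1,-1,0,0)\rangle$. At stage three, $q^\pi$ is $v^\pi(\top)$ times the second feature coordinate. At stage one it is constant. It remains to treat stage two.

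If $\beta>0$, then $v^\pi(\top)=0$, so $q^\pi$ vanishes at stage two.

Suppose that $\beta\le0$, so that $v^\pi(\top)=1$. Fix $c$. Let $a_y$ be the action chosen at $(c,y)$, and let $S(a)$ be the score contributed by the last feature block. We claim that $(a_0,a_1)$ is not excluded. If it were, greediness at $(c,0)$ and $(c,1)$ would give
$$S(a_0)+\beta\ge S(a_1),\qquad S(a_1)+\beta\ge S(a_0).$$
These force $\beta=0$. The two states then have identical scores, so $a_0=a_1$. This contradicts $g(c,a_0)\ne g(c,a_1)$.

The pair $(a_0,a_1)$ is the lexicographically first maximizer among all pairs. Since it is available, $\pi$ chooses it at $(c,\bot)$. Therefore
$$v^\pi(c,\bot)=\tfrac12v^\pi(c,0)+\tfrac12v^\pi(c,1).$$
So $\pi$ has the same average value $\omega_\pi$ under $\mathsf{Idle}$ and $\mathsf{Fake}$. By (2),
$$q^\pi(x,a)=\omega_\pi+(\alpha_\pi-\omega_\pi)f_\sigma(c_x,a),$$
which is linear in $\phi(x,a)$.

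**Hardness.** The parameter $(0,0,w(\sigma),w(\sigma'))$ gives a greedy policy of value $1$. Every idle state has optimal value at most $1/2$. Hence parts 2 and 3 of Proposition 4.1 still hold for $\Pi^g$. The last two stages involve no key, so the proof of Proposition 4.2 applies unchanged.

The new instance has dimension $2D+2$ and $\kappa_0^2$ actions. These are polynomial in $n$ for the quadratic verifier. For the parameters chosen in the proof of Theorem 3.3, they are at most $d$ and $\kappa$, and we pad with zero coordinates and further copies of the first action. Both lower bounds follow. ∎
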